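# Topology Trivialisation for Superpositions of Random Plane Waves: the Sharp Threshold and the Need for 2N ln N Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the landscape in $\mathbb R^N$ formed by a harmonic well of curvature $\mu$ and $M\ge N$ plane waves with independent Gaussian coefficients and wavevectors. Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov found that at fixed $M/N$ no finite $\mu$ makes this landscape topologically trivial. We determine how far this conclusion extends. For arbitrary growth of $M$ there is a sharp threshold $\mu_c=\max\{\sqrt{M/N},\sqrt{2\ln N}\}$. If $\mu\ge(1+\epsilon)\mu_c$, the mean number of stationary points tends to one. If $\mu\le(1-\epsilon)\mu_c$, the number of local minima tends to infinity in probability. Hence, to leading order, $2N\ln N$ such waves are necessary and sufficient to reproduce the transition point of the limiting Gaussian field. For $M\le(2-\epsilon)N\ln N$ we also resolve the critical window, in which the number of stationary points converges in law to $3^Z$ with $Z$ a Poisson variable.

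## I. INTRODUCTION

Random functions of many variables describe the energy of glasses and the losses met in inference and learning, see [1] for a review. A basic question is whether such a landscape has one stationary point or many. The standard testing ground is

$$H(x)=\frac{\mu}{2}|x|^2+V(x),\qquad x\in\mathbb R^N. \tag{1}$$

When $V$ is Gaussian with covariance $N\Gamma(|x-x'|^2/2N)$, the mean number of stationary points is exponentially large for $\mu<\sqrt{\Gamma''(0)}$ and tends to one for $\mu>\sqrt{\Gamma''(0)}$ [2–4]. This is the topology trivialisation transition. It also occurs in spherical spin glasses [3,5,6].

Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov [7] proposed a potential that is much easier to sample,

$$V(x)=\sum_{a=1}^M\left[u_1^{(a)}\cos(k_a\cdot x)+u_2^{(a)}\sin(k_a\cdot x)\right]. \tag{2}$$

The coefficients are standard normal, the wavevectors have law $N(0,I/N)$, and all are independent. Write $\alpha=M/N$. The Hessian of $V$ has the form $KTK^T$, where $K$ has columns $k_a$ and $T$ is diagonal with standard normal entries. This is the Gaussian Marchenko–Pastur Ensemble of [7]. Under a self-averaging hypothesis, those authors computed the annealed complexity, that is, the exponential growth rate of the mean number of stationary points at fixed $\alpha$ and $\mu$. They found it positive for every $\mu$, with

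$$\Xi_{\rm tot}(\mu;\alpha)\approx\frac{\alpha}{\mu^3}\sqrt{\frac2\pi}\,e^{-\mu^2/2},\qquad\mu\to\infty, \tag{3}$$

and concluded that the model has no trivialisation transition.

Yet as $M\to\infty$ the field $V/\sqrt\alpha$ converges to the Gaussian field with $\Gamma(q)=e^{-q}$, which does have one. This raises two questions, which we answer here.

1. How large must $\mu$ be, in terms of $N$ and $M$, for the landscape to become trivial?
2. How many waves are needed before this happens at the Gaussian transition point?

The calculation of [7] was extended in [8] to other amplitude laws at fixed $\alpha$. There a transition is found for waves of bounded curvature. Rigorous Kac–Rice results for related sums of ridge functions [9,10] also keep $M/N$ fixed, and the general determinant estimates of [11] are accurate up to a factor $e^{o(N)}$. That accuracy does not suffice for our questions: the mean count is $e^{o(N)}$ whenever $\mu\to\infty$ and $\mu\ge\sqrt\alpha$, whether or not the landscape is trivial.

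Moreover, a large mean does not show that a typical sample has a second stationary point. For isotropic Gaussian fields, a replica calculation indicates that the typical and mean counts change at the same point [12]. Huang and Sellke [6] raise this question for spherical models and answer it for approximate stationary points. Our lower bounds count exact local minima.

We use several ideas from earlier work. The statistical tilt symmetry goes back to [13]. Kac–Rice formulae were combined with Gaussian comparison inequalities in [14] to bound the lowest Hessian eigenvalue. A Hessian gap at the global minimum of short-range Gaussian fields was predicted in [15], and bounds on pairs of near-ground states were used for even spherical models in [16,17]. Our determinant bound starts from a two-point function of characteristic polynomials studied in [7].

Section II states the results. Section III bounds the mean number of stationary points, Section IV treats the critical window, and Section V constructs minima below the threshold. Section VI proves the determinant bound and Section VII concludes. Three auxiliary lemmas are proved in Appendices A–C.

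## II. MAIN RESULTS

Throughout, $H$ is given by (1)–(2), and $M=M(N)\ge N$ and $\mu=\mu(N)>0$ are sequences. Let $\mathcal N_j$ be the number of stationary points with $j$ negative Hessian eigenvalues, and let $\mathcal N_{\rm tot}=\sum_j\mathcal N_j$. Averages are written $\langle\cdots\rangle$, and a subscript $K$ means that only the wavevectors are averaged. We write "w.h.p." for "with probability tending to one as $N\to\infty$".

### A. Results on the counting problem

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and put*

$$\mu_c=\max\left\{\sqrt{M/N},\ \sqrt{2\ln N}\right\}.$$

*(a) If $\mu\ge(1+\epsilon)\mu_c$, then $\langle\mathcal N_{\rm tot}\rangle\to1$. In particular $\mathcal N_{\rm tot}=1$ w.h.p.*

*(b) If $\mu\le(1-\epsilon)\mu_c$, then $\mathcal N_0\to\infty$ in probability.*

No upper bound on $M$ is assumed, and the threshold is the same for the mean and for the typical count. To compare with the Gaussian field, put $\mu=\gamma\sqrt\alpha$, so that the Gaussian transition lies at $\gamma=1$.

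**Corollary.** *Let $\gamma>0$ be fixed and let $M/(N\ln N)\to b\in[0,\infty]$. Put*

$$\gamma_c=\max\{1,\sqrt{2/b}\}.$$

*Then $\mathbb P(\mathcal N_{\rm tot}=1)$ tends to $1$ for $\gamma>\gamma_c$ and to $0$ for $\gamma<\gamma_c$.*

Thus the absence of a transition found in [7] persists for all $M=o(N\ln N)$. For $0<b<2$ there is a transition, but it lies above the Gaussian one. The Gaussian value is recovered exactly when $b\ge2$.

The critical window for $b<2$ is described by the parameter

$$\lambda_N=\frac{M\,e^{-\mu^2/2}}{\sqrt{2\pi}\,\mu^3}.$$

**Theorem 2.** *Suppose that $N\le M\le(2-\epsilon)N\ln N$ for a fixed $\epsilon>0$, and that $\lambda_N\to\lambda\in(0,\infty)$. There are random variables $Z_N$, converging in law to a Poisson variable of mean $\lambda$, such that w.h.p.*

$$\mathcal N_j=\binom{Z_N}{j}2^{Z_N-j}\ \text{ for all }j,\qquad \mathcal N_{\rm tot}=3^{Z_N}. \tag{4}$$

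*Moreover $\langle\mathcal N_{\rm tot}\rangle\to e^{2\lambda}$ and $\langle\ln\mathcal N_{\rm tot}\rangle\to\lambda\ln3$.*

For $M$ in this range and $\mu^2=2\ln M-3\ln\ln M+w$ with $w$ fixed, this gives

$$\mathbb P(\mathcal N_{\rm tot}=1)\to\exp\left(-\frac{e^{-w/2}}{4\sqrt\pi}\right).$$

Note that $2\lambda_N$ is $N$ times the right-hand side of (3). So (3) predicts the mean correctly, with prefactor one, even when the mean is of order one.

### B. Result on the Marchenko–Pastur ensemble

The following bound takes the place of the self-averaging hypothesis.

**Proposition 3.** *There is an absolute constant $C$ such that for all $N\ge2$, all $M$, every real $t={\rm diag}(t_1,\dots,t_M)$ and every $\omega\in\mathbb C$,*

$$\left\langle|\det(\omega I+KtK^T)|^2\right\rangle_K^{1/2}\le CN^3\int_{-\pi}^{\pi}e^{N({\rm Re}(\omega z)-1)}\prod_{a=1}^M|1+zt_a|\,d\vartheta,\qquad z=e^{i\vartheta}. \tag{5}$$

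The integrand is a product over the waves. Up to a polynomial factor, weighting by the determinant can therefore be replaced by independent reweightings of the $t_a$.

## III. SOLUTION OF THE ANNEALED COUNTING PROBLEM

From now on $c,C>0$ denote constants independent of $N$, the integer $N$ is large, and $o_P(1)$ denotes a quantity tending to zero in probability. The standard inequalities that we use by name can be found in [18]. For the Sudakov–Fernique inequality with a common non-zero mean, see [19].

### A. Tilt symmetry and the Kac–Rice formula

Write (2) as

$$V(x)=-\sum_aR_a\cos(k_a\cdot x+\theta_a),$$

with independent uniform phases and $\mathbb P(R_a>r)=e^{-r^2/2}$. Given the amplitudes and wavevectors, $V$ is stationary. Hence, for any force $y$, as functions of $x$,

$$H(x+y/\mu)-y\cdot(x+y/\mu)\ \overset{\rm law}{=}\ H(x)-\frac{|y|^2}{2\mu}. \tag{6}$$

Put $t_a=R_a\cos\theta_a/\mu$ and $A=I+KtK^T$. For measurable $\Psi\ge0$, the Kac–Rice formula of [7] takes the form

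$$\Big\langle\sum_{x:\nabla H(x)=0}\Psi\big(\nabla^2H(x)/\mu\big)\Big\rangle=\big\langle\Psi(A)\,|\det A|\big\rangle. \tag{7}$$

Indeed, by (6) the left-hand side is unchanged if we sum over the solutions of $\nabla H(x)=y$ instead. Integrate over $y$ against a probability density $\varpi$. The area formula and stationarity give

$$\mu^N\int\big\langle\varpi(\mu x+\nabla V(0))\,\Psi(A)\,|\det A|\big\rangle\,dx,$$

and the integral over $x$ yields (7). In particular, all stationary points are almost surely nondegenerate. Both (6) and (7) hold conditionally on the amplitudes and wavevectors, and for any subset of the waves.

**Proposition 4.** *Suppose that $N\le M\le(1-\epsilon)\mu^2N$ for a fixed $\epsilon>0$, and that $\lambda_N=O(1)$. Then $\langle\mathcal N_{\rm tot}\rangle\le e^{2\lambda_N}+o(1)$.*

In Theorem 1(a) these hypotheses hold, and $\lambda_N\le Ne^{-\mu^2/2}\to0$. Since $\mathcal N_{\rm tot}\ge1$, that statement follows. The rest of this section proves Proposition 4. Its hypotheses imply $\mu^2\ge(2-o(1))\ln N$.

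### B. The weak waves

Put

$$\delta=1/\ln N,\qquad\kappa=\epsilon\delta/4,\qquad m=1+\delta/2.$$

Call a wave *strong* if $R_a>(1-\delta)\mu$, and *weak* otherwise. Let $S$ be the set of strong waves. Its size $n$ is binomial with parameters $M$ and $p=e^{-(1-\delta)^2\mu^2/2}$. We have

$$Mp=O(\ln^{3/2}N). \tag{8}$$

Indeed, $Mp\le e^4Me^{-\mu^2/2}=O(\mu^3)$ if $\mu^2\le4\ln N$, and $Mp\le N\mu^2p\to0$ otherwise.

Let $H_0$ and $A_0$ denote $H$ and $A$ with the strong waves removed. Call $A_0$ *regular* if $A_0\succeq\kappa I$ and $s=N^{-1}{\rm Tr}A_0^{-1}$ satisfies $|s-1|\le N^{-1/4}$. For $z=e^{i\vartheta}$ put

$$W_\vartheta=e^{N(\cos\vartheta-1)}\prod_{b\notin S}|1+zt_b|.$$

**Lemma 5.** *Conditionally on $S$, and uniformly in $S$ and $\vartheta\in[-\pi,\pi]$:*

*(a) $\langle W_\vartheta\rangle\le e^{-\epsilon N(1-\cos\vartheta)/2}$;*

*(b) $\big\langle W_\vartheta\,\mathbb P_K(A_0\not\succeq\kappa I)^{1/2}\big\rangle\le Ce^{-c\delta^4N}$;*

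*(c) $\big\langle|\det A_0|\,\mathbf 1\{A_0\text{ is not regular}\}\big\rangle\le e^{-N^{1/5}}$.*

*Proof.* Given $S$, the weak $t_b$ are i.i.d. and symmetric. They satisfy $|t|\le1-\delta$, so $1-m|t|\ge\delta/2$. Also $\mu|t|$ is stochastically smaller than the modulus of a standard normal variable. Splitting at $|t|=\mu^{-1/2}$ and using $1/\delta\le\mu^2$, we get

$$\Big\langle\frac{t^2}{1-m|t|}\Big\rangle\le\frac{1+o(1)}{\mu^2}. \tag{9}$$

(a) We have

$$1+t\cos\vartheta\le|1+zt|\le1+t\cos\vartheta+\frac{t^2\sin^2\vartheta}{2(1-|t|)}. \tag{10}$$

By (9), the mean of the product in $W_\vartheta$ is at most $\exp[(1-\epsilon/2)N\sin^2\vartheta/2]$. Now use $\frac12\sin^2\vartheta\le1-\cos\vartheta$.

(b) For $|\vartheta|>\delta^2$ this follows from (a). For $|\vartheta|\le\delta^2$, reweight the law of each $t_b$ by $|1+zt|/\langle|1+zt|\rangle$. By (10) the denominator is at least $1$, so this density is at most $2$. By (a) and Jensen's inequality, it suffices to bound the probability of $A_0\not\succeq\kappa I$ under the new law by $Ce^{-c\delta^4N}$.

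Let $\psi(t)=t/(1+mt)$. Lemma A of Appendix A bounds that probability by

$$2\,\mathbb P\Big(1-\frac{|g|^2}{mN}+\frac1N\sum_{b\notin S}\psi(t_b)\xi_b^2\le\kappa\Big), \tag{11}$$

where $g\in\mathbb R^N$ and the $\xi_b$ are independent standard Gaussians. By (10), $|1+zt|=1+t+O(\delta^3|t|)$. Also $|\psi(t)|\le2|t|/\delta$. Hence, under the original law,

$$\langle|1+zt|\,\psi(t)\rangle=-\frac\delta2\Big\langle\frac{t^2}{1+mt}\Big\rangle+O\Big(\frac{\delta^2}{\mu^2}\Big)\ge-(1+o(1))\frac{\delta}{2\mu^2}.$$

So under the new law $N^{-1}\sum\psi(t_b)\xi_b^2$ has mean at least $-(1-\epsilon+o(1))\delta/2$. The second moments of the $\psi(t_b)$ sum to at most $8N/\delta^2$, and $|\psi|\le2/\delta$. By Bernstein's inequality, a deviation of $\epsilon\delta/8$ from the mean has probability at most $2e^{-c\delta^4N}$. The event $|g|^2>(1+\delta^2)N$ obeys the same bound. Outside these two events, the random quantity in (11) is at least $3\epsilon\delta/8-o(\delta)>\kappa$.

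(c) By Cauchy–Schwarz in $K$, (5) and (b), the event $A_0\not\succeq\kappa I$ contributes at most $CN^3e^{-c\delta^4N}$. Next take $\zeta=\pm N^{-1/2}$. By (5) and (a),

$$\langle|\det(A_0+\zeta I)|\rangle\le CN^3e^{N\zeta}.$$

If $A_0\succeq\kappa I$, the inequality $\ln(1+u)\ge u-u^2$, valid for $|u|\le1/2$, gives

$$\det(A_0+\zeta I)\ge e^{N\zeta s-\kappa^{-2}}\det A_0.$$

So the event $\{A_0\succeq\kappa I,\ |s-1|>N^{-1/4}\}$ contributes at most $CN^3\exp(\kappa^{-2}-N^{1/4})$. ∎

### C. Adding the strong waves

Let $K_S$ consist of the strong columns of $K$, and put $Q=K_S^TA_0^{-1}K_S$. Given $S$, the matrices $K_S$ and $A_0$ are independent. If $A_0\succeq\kappa I$ and $n\le\ln^2N$, the Hanson–Wright inequality gives

$$\max_{a,b\in S}|Q_{ab}-s\,\mathbf 1_{a=b}|\le N^{-1/4} \tag{12}$$

except with conditional probability $e^{-N^{1/3}}$.

Let $\mathcal B$ be the event that $n>\ln^2N$, or $A_0\not\succeq\kappa I$, or (12) fails. Given $S$, it does not involve the strong $t_a$. Each of these has $\langle|t_a|\rangle\le2$. Cauchy–Schwarz and (5) therefore give

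$$\langle|\det A|\,\mathbf 1_{\mathcal B}\rangle\le CN^3\int_{-\pi}^\pi\big\langle3^n\,W_\vartheta\,\mathbb P_K(\mathcal B)^{1/2}\big\rangle\,d\vartheta.$$

By (8), $\langle(3e)^n\rangle\le e^{C\ln^{3/2}N}$. Hence $\langle3^n\mathbf 1\{n>\ln^2N\}\rangle$ decays faster than any power of $N$. With Lemma 5(a,b) and the bound for (12), this shows that the right-hand side tends to zero.

Outside $\mathcal B$ we have $|\det A|=\det A_0\,|\det(I+t_SQ)|$, where $t_S={\rm diag}(t_a)_{a\in S}$. Hadamard's inequality gives

$$|\det(I+t_SQ)|\le\prod_{a\in S}\big(|1+t_a|+|t_a|\,\|Q-I\|\big).$$

The average over the strong $t_a$ is at most $(m_*+2\|Q-I\|)^n$. Here $m_*\in[1,3]$ is the mean of $|1+t|$ for a strong wave. By (12), $\|Q-I\|\le|s-1|+nN^{-1/4}$.

If $A_0$ is not regular, bound this factor by $(C/\kappa)^{\ln^2N}$. By Lemma 5(c) the contribution is $o(1)$. If $A_0$ is regular, the factor is at most $(1+o(1))m_*^n$.

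The determinant is affine in each of the centred variables $t_b$, so $\langle\det A_0\rangle=1$ given $S$. By Lemma 5(c), the regular matrices contribute $1+o(1)$ to this mean. Thus

$$\langle\mathcal N_{\rm tot}\rangle\le(1+o(1))\langle m_*^n\rangle+o(1).$$

For a weak wave the mean of $|1+t|$ is one. So, with $t\sim N(0,\mu^{-2})$ unconditioned,

$$\langle m_*^n\rangle=\langle|1+t|\rangle^M,\qquad\langle|1+t|\rangle=1+2\langle(t-1)_+\rangle=1+(2+o(1))\frac{\lambda_N}{M}. \tag{13}$$

This proves Proposition 4. ∎

## IV. STATIONARY POINTS IN THE CRITICAL WINDOW

We now prove Theorem 2. Here $\mu^2\sim2\ln N$, so Section III applies with a smaller $\epsilon$. We construct $3^{Z_N}$ stationary points and then use Proposition 4 to show that there are no others.

Let $x_*$ be a global minimiser of $H_0$, and put $A_*=\nabla^2H_0(x_*)/\mu$. By (7) and Lemma 5(c), $A_*$ is regular w.h.p. Given $S$, the strong waves are independent of $H_0$. So (12) holds w.h.p. with $A_*$ in place of $A_0$.

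*One-dimensional equations.* For $a\in S$, put $r_a=R_a/\mu$ and $\beta_a=\theta_a+k_a\cdot x_*$. Given $S$, the $\beta_a$ are independent and uniform modulo $2\pi$, and independent of the $r_a$. Consider

$$\varphi+r_a\sin\varphi=\beta_a,\qquad\varphi\in\mathbb R. \tag{14}$$

W.h.p. all $r_a\le2$. For such $r_a$, equation (14) almost surely has one or three solutions. The derivative $1+r_a\cos\varphi$ is negative at the middle one of three solutions, and positive at every other solution.

Averaged over $\beta_a$, the solutions modulo $2\pi$ have intensity $|1+r_a\cos\varphi|\,d\varphi/2\pi$. Let $Z_N$ count the waves with $r_a\le2$ and three solutions. It is binomial with $M$ trials, and by (13),

$$2\langle Z_N\rangle=M\big(\langle|1+t|\rangle-1\big)+o(1)\to2\lambda.$$

So $Z_N$ has the stated Poisson limit.

The mean number of solutions with $|1+r_a\cos\varphi|<\delta^2$, summed over $a\in S$, is at most $Mp\,\delta^2\to0$. Thus w.h.p. there are none. Rolle's theorem then shows that distinct solutions of the same equation differ by at least $\delta^2/2$.

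*Lifting the solutions.* Write $\tilde O$ for bounds that hold w.h.p. up to a fixed power of $\ln N$. The quantities $n$, $\|K\|$, $\max R_a$ and $\|A_*^{-1}\|$ are $\tilde O(1)$. Choose a solution $\varphi_a$ of (14) for each $a\in S$, and put

$$\Delta=-A_*^{-1}\sum_{a\in S}r_a\sin\varphi_a\,k_a.$$

The estimates below are uniform over these choices.

By (12) and regularity, the phase of a strong wave at $x_*+\Delta$ is

$$\beta_a+k_a\cdot\Delta=\varphi_a+\tilde O(N^{-1/4}).$$

For $b$ weak and $a$ strong, $k_b^TA_*^{-1}k_a$ is Gaussian given the weak waves, with variance $\tilde O(1/N)$. Hence $\max_{b\notin S}|k_b\cdot\Delta|=\tilde O(N^{-1/2})$. Expanding each weak wave gives

$$|\nabla H_0(x_*+\Delta)-\mu A_*\Delta|\le\|K\|\Big(\sum_{b\notin S}R_b^2(k_b\cdot\Delta)^4\Big)^{1/2}=\tilde O(N^{-1/2}).$$

The gradient of the strong waves is $\sum_{a\in S}R_a\sin\varphi_a\,k_a+\tilde O(N^{-1/4})$, and its main term cancels $\mu A_*\Delta$. Therefore

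$$|\nabla H(x_*+\Delta)|=\tilde O(N^{-1/4}).$$

By (12), $A_*^{-1/2}K_S$ is within $\tilde O(N^{-1/4})$ in norm of a matrix $Y$ with orthonormal columns. The weak part of the Hessian changes by $\tilde O(N^{-1/2})$ between $x_*$ and $x_*+\Delta$. Hence

$$\mu^{-1}A_*^{-1/2}\,\nabla^2H(x_*+\Delta)\,A_*^{-1/2}=I+Y\,{\rm diag}(r_a\cos\varphi_a)\,Y^T+\tilde O(N^{-1/4}).$$

So the inverse Hessian has norm $\tilde O(1)$, and the index equals the number of middle solutions chosen.

The Hessian is Lipschitz with constant at most $\|K\|^3\max R_a=\tilde O(1)$. Consequently the map

$$x\mapsto x-\nabla^2H(x_*+\Delta)^{-1}\nabla H(x)$$

is a contraction of a ball of radius $\tilde O(N^{-1/4})$ around $x_*+\Delta$, and the Hessian is invertible throughout that ball. The fixed point is a stationary point of the same index. Different choices give different points, because some $k_a\cdot x$ differs by at least $\delta^2/2-\tilde O(N^{-1/4})$.

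*There are no other points.* We have shown that $\mathcal N_j\ge\binom{Z_N}j2^{Z_N-j}$ for all $j$, on an event $\Omega_N$ of probability tending to one. Fatou's lemma gives $\liminf\langle3^{Z_N}\mathbf 1_{\Omega_N}\rangle\ge e^{2\lambda}$. By Proposition 4, the non-negative integer $\mathcal N_{\rm tot}-3^{Z_N}\mathbf 1_{\Omega_N}$ then has mean tending to zero. This proves (4) and $\langle\mathcal N_{\rm tot}\rangle\to e^{2\lambda}$. The bounded mean makes $\ln\mathcal N_{\rm tot}$ uniformly integrable, which gives the last claim. ∎

## V. LOCAL MINIMA BELOW THE THRESHOLD

We prove Theorem 1(b). In this section $n$ is an arbitrary fixed integer. It suffices to argue along subsequences, so we may assume that $\mu$, $\alpha$ and $\gamma_N=\mu/\sqrt\alpha$ have limits in $[0,\infty]$. Let $\gamma=\lim\gamma_N$. One of the following four cases then applies.

### A. Bounded $\mu$ and $\alpha$

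Let $R$ be the largest amplitude and $k$ its wavevector. Then $R\to\infty$ in probability. Let $H_0$ be the landscape without this wave, let $x_*$ be a global minimiser of $H_0$, and put $v=k/|k|^2$. For real $w$,

$$H_0(x_*+wv)\le\min H_0+\tfrac12\Lambda w^2,\qquad\Lambda=\mu|v|^2+\sum_bR_b(k_b\cdot v)^2,$$

where the sum runs over the other waves. Their wavevectors are independent of $v$, so $\Lambda$ is bounded in probability.

On each crest hyperplane of the removed wave, $H\ge\min H_0+R$. Take the $n$ slabs between consecutive crests that are nearest to $x_*$. Each contains a point $x_*+wv$ on a trough, at which $H\le\min H_0-R+C\Lambda n^2$. So w.h.p. each slab has a local minimum in its interior.

### B. The case $\mu\to\infty$ and $\gamma\ge1$

Here $M\le(1+o(1))\mu^2N$, and the hypothesis of the theorem forces $\mu\le(1-\epsilon)\sqrt{2\ln N}$. The expected number of amplitudes above $(1+\epsilon)\mu$ is at least $N^{1-(1-\epsilon^2)^2}$, so w.h.p. there are at least $n$ of them. Let $S$ now consist of the first $n$ such indices, and condition on $S$. For $a\in S$, $R_a/\mu\to1+\epsilon$ in probability.

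Define $H_0$, $A_0$, $x_*$, $A_*$ and $\beta_a$ as before, by removing the waves in $S$. We show that these waves see $H_0$ as a parabola of curvature $\mu$.

*A lower bound on the inverse Hessian.* The remaining $t_b$ are independent and symmetric, with $\langle t_b^2\rangle\le\mu^{-2}$ and $\langle|t_b|^3\rangle\le C\mu^{-3}$. For all real $t$,

$$|1+zt|\le1+t\cos\vartheta+\tfrac12t^2\sin^2\vartheta+8|t|^3.$$

For fixed $\zeta\in\mathbb C$, (5) therefore gives

$$\frac1N\ln\langle|\det(A_0+\zeta I)|\rangle\le\max_\vartheta\Big[{\rm Re}(\zeta z)-\tfrac12(1-\cos\vartheta)^2\Big]+o(1). \tag{15}$$

(With $\zeta=0$ and no waves removed, this is the bound $e^{o(N)}$ mentioned in the Introduction.)

Take $\zeta=(i-1)\eta$ with $\eta>0$ small. The maximum in (15) is at most $-\eta+C\eta^{4/3}$. Apply (7) with $\Psi(A)=|\det(I+\zeta A^{-1})|$, and then Markov's inequality. We find that w.h.p.

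$$N^{-1}\ln|\det(I+\zeta A_*^{-1})|\le-\eta+C\eta^{4/3}.$$

For $u\ge0$ we have $|1+(i-1)u|^2=1-2u+2u^2\ge\max(e^{-2u},1/2)$. Hence $\ln|1+(i-1)u|\ge-\min(u,1)$. Let $G$ be obtained from $A_*$ by replacing each eigenvalue $\ell>0$ with $\min(1/\ell,1/\eta)$. Then w.h.p.

$$N^{-1}{\rm Tr}\,G\ge1-C\eta^{1/3},\qquad\|G\|\le1/\eta,\qquad GA_*G\preceq G. \tag{16}$$

*The response to a force.* Put

$$w(x)=\big(k_a\cdot(x-x_*)\big)_{a\in S},\qquad D(x)=\frac{H_0(x)-H_0(x_*)}{\mu}.$$

For $f\in\mathbb R^S$ define the convex function

$$L(f)=\max_x\,[f\cdot w(x)-D(x)]\ge0.$$

The vector $k_f=\sum_{a\in S}f_ak_a$ is centred and independent of $H_0$. So (6), with $y=\mu k_f$, gives exactly

$$\langle L(f)\rangle=|f|^2/2.$$

On the other hand, the trial point $x=x_*+Gk_f$ gives

$$L(f)\ge\tfrac12k_f^TGk_f-\frac1{6\mu}\sum_{b\notin S}R_b|k_b\cdot Gk_f|^3.$$

For fixed $f$ and $\eta$, the last term has mean $O(MN^{-3/2})=o(1)$. The first equals $|f|^2\,{\rm Tr}\,G/2N+o_P(1)$. Since $\eta$ in (16) is arbitrary, $L(f)\ge|f|^2/2-o_P(1)$.

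Together with $L\ge0$ and the exact mean, this forces $L(f)\to|f|^2/2$ in probability. By convexity the convergence is locally uniform, and the subgradients converge locally uniformly to $f$.

*The minima.* For every $x$ we have $D(x)\ge|w(x)|^2-L(w(x))$. A maximiser $x_f$ in the definition of $L(f)$ has $w(x_f)\in\partial L(f)$. So $w(x_f)=f+o_P(1)$ and $D(x_f)=|f|^2/2+o_P(1)$, locally uniformly in $f$. It follows that, uniformly for bounded $w(x)$,

$$\frac{H(x)-H_0(x_*)}{\mu}\ge\Phi(w(x))-o_P(1),\qquad\Phi(w)=\sum_{a\in S}\Big[\frac{w_a^2}2-(1+\epsilon)\cos(w_a+\beta_a)\Big],$$

with equality up to $o_P(1)$ at the points $x_f$.

Surround the strict local minima of $\Phi$ by disjoint closed balls, on whose boundaries $\Phi$ is strictly larger than at the centres. The radii and margins depend only on the $\beta_a$ modulo $2\pi$, whose law does not depend on $N$. For the ball centred at $f$, minimise $H$ over all $x$ with $w(x)$ in that ball. Comparison with $x_f$ shows that w.h.p. the minimum is interior. It is then a local minimum of $H$.

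Each summand of $\Phi$ has two strict minima when $\beta_a$ is close to $\pi$. This happens independently for different $a$, with some probability $p_\epsilon>0$. So w.h.p. $\mathcal N_0\ge2^{Z}$, with $Z$ binomial of parameters $n$ and $p_\epsilon$. Since $n$ is arbitrary, this case is proved.

### C. The case $\alpha\to\infty$ and $0<\gamma<1$

Now the minima arise from the collective action of the waves. Rescale the landscape as

$$h(x)=\frac{H(\sqrt N x)}{N\sqrt\alpha}=\frac{\gamma_N}2|x|^2+U_N(x).$$

Let $U$ be the centred Gaussian field with covariance $N^{-1}e^{-|x-x'|^2/2}$. Lemma B of Appendix B allows us to replace $U_N$ by $U$ in minimisation problems on bounded sets.

**Lemma 6.** *Let $\phi$ be continuous, $B>0$, $r\ge0$ and $y\in\mathbb R^N$. Put $\sigma_r^2=(1+e^{-2r^2})/2$. Then*

$$\Big\langle\min_{|x|\le B,\,|v|=r}\Big[\phi(x)+\frac{U(x+v)+U(x-v)}2-y\cdot v\Big]\Big\rangle\ge\Big\langle\min_{|x|\le B}[\phi(x)+\sigma_rU(x)]\Big\rangle-r^2-\frac{|y|^2}2.$$

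*Proof.* Let $X(x,v)=\frac12[U(x+v)+U(x-v)]$. Put $d=x-x'$ and $J(u)=e^{-r^2}\cosh u$. Then

$$N\langle X(x,v)X(x',v')\rangle=\tfrac12e^{-|d|^2/2-r^2}\Big[e^{v\cdot v'}\cosh\big(d\cdot(v-v')\big)+e^{-v\cdot v'}\cosh\big(d\cdot(v+v')\big)\Big],$$

which is at least $e^{-|d|^2/2}J(v\cdot v')$. The function $J$ is convex, with $J(v\cdot v')\le J(r^2)=\sigma_r^2$ and $J'(r^2)\le r^2$. Hence

$$\tfrac N2\big\langle(X(x,v)-X(x',v'))^2\big\rangle\le\sigma_r^2\big(1-e^{-|d|^2/2}\big)+r^2(r^2-v\cdot v').$$

The right-hand side is the corresponding quantity for the process $\sigma_rU(x)+r\,g\cdot v/\sqrt N$, with $g$ an independent standard Gaussian vector. Apply the Sudakov–Fernique inequality. The minimum over $v$ then separates, and its mean is at least $-r\sqrt{r^2+|y|^2}\ge-r^2-|y|^2/2$. ∎

Define

$$\mathcal E(\rho)=\lim_{N\to\infty}\Big\langle\max_{|x|^2=\rho}U(x)\Big\rangle,\qquad F(\sigma)=\min_{\rho\ge0}\Big[\frac{\gamma\rho}2-\sigma\mathcal E(\rho)\Big].$$

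The limit exists and is at most $\sqrt\rho$, see Appendix C. By Lemma B(ii) and Gaussian concentration, $\mathcal E$ is continuous and the maxima over spheres converge to it locally uniformly in $\rho$. Thus, for $\sigma\le1$ and $B\ge2/\gamma$, the mean minimum of $\gamma|x|^2/2+\sigma U$ over $|x|\le B$ tends to $F(\sigma)$. Lemma B also gives

$$\min h=F(1)+o_P(1).$$

Lemma C of Appendix C states that every minimiser $\rho$ for $F(1)$ satisfies $\mathcal E(\rho)>2-\gamma$. If $\rho_\sigma$ is a minimiser for $F(\sigma)$, then

$$F(\sigma)\ge F(1)+(1-\sigma)\mathcal E(\rho_\sigma).$$

As $\sigma\uparrow1$, the limit points of $\rho_\sigma$ are minimisers for $F(1)$. Since $1-\sigma_r=r^2/2+O(r^4)$, there are $c_0,r_0>0$ such that

$$F(\sigma_r)+\frac{\gamma r^2}2-r^2\ge F(1)+c_0r^2\qquad\text{for }r\le r_0.$$

Let $y$ be deterministic, of fixed length $\tau\le1$. Lemmas 6 and B now give, uniformly in $x\in\mathbb R^N$ and $|v|\le r_0$,

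$$\frac{h(x+v)+h(x-v)}2-y\cdot v\ \ge\ F(1)+c_0|v|^2-\frac{\tau^2}2-o_P(1). \tag{17}$$

Here Lemma B(i) disposes of large $|x|$, and Lemma B(ii) reduces the claim to finitely many values of $|v|$. We use (17) twice.

First, let $x(y)$ be a minimiser of $h(x)-y\cdot x$. By (6), the minimum values for $y$ and for $-y$ are both $F(1)-\tau^2/2\gamma+o_P(1)$. Writing $x(\pm y)=x\pm v$, we see that the left-hand side of (17) takes this value too. Since $\gamma<1$, for $\tau>0$ this contradicts (17) unless $|v|>r_0$. Applying (6) to the midpoint of two forces, we conclude that w.h.p.

$$|x(y)-x(y')|>2r_0 \tag{18}$$

whenever $|y-y'|$ is a fixed number in $(0,2]$.

Second, (17) with $y=0$ shows that w.h.p. the open set

$$\mathcal U=\{x:\ h(x)<F(1)+c_0r_0^2/2\}$$

contains no two points at distance exactly $2r_0$. Points of $\mathcal U$ at a larger distance therefore lie in different connected components.

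Take forces $y_j=j\tau e_1$ for $j=1,\dots,n$, with $e_1$ a unit vector and $n\tau\le1$. By Lemma B(i) the points $x(y_j)$ are bounded, so $h(x(y_j))\le\min h+Cn\tau$. For small fixed $\tau$ they all lie in $\mathcal U$ w.h.p. By (18) they lie in $n$ different components. Each component is bounded and contains a local minimum, so $\mathcal N_0\ge n$ w.h.p.

### D. The case $\alpha\to\infty$ and $\gamma=0$

Let $a_N(B)=\langle\max_{|x|\le B}U\rangle$. The ball of radius $B$ contains $B^N$ points at mutual distance at least one. Sudakov's minoration therefore gives $a_N(B)\ge c\sqrt{\ln B}$. Since $1-e^{-l^2u}\le l^2(1-e^{-u})$ for $l\ge1$ and $u\ge0$, the Sudakov–Fernique inequality gives $a_N(B+1)\le(1+1/B)a_N(B)$. As $\sigma_1<1$, we can fix $B$ so large that

$$\sigma_1a_N(B+1)+1\le a_N(B)-1.$$

Let $x_0$ minimise $U_N$ over $|x|\le B$. By Lemma B, $U_N(x_0)=-a_N(B)+o_P(1)$. If $|x'-x_0|=2$, the midpoint of $x_0$ and $x'$ has norm at most $B+1$. Lemma 6 with $r=1$, $\phi=0$ and $y=0$, together with Lemma B, then gives

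$$\min_{|x'-x_0|=2}U_N(x')\ge U_N(x_0)+2-o_P(1).$$

The confinement term of $h$ tends to zero on bounded sets. So w.h.p. $h$ has a local minimum in the ball of radius $B+2$. By stationarity of $U_N$, the same holds for each of $n$ disjoint balls of this radius with bounded centres. This completes the proof of Theorem 1. ∎

## VI. SECOND MOMENT OF THE CHARACTERISTIC POLYNOMIAL

We prove Proposition 3. An integral formula for this second moment was obtained in [7] by bosonisation. We derive the form that we need directly.

For $P\subset\{1,\dots,M\}$, let $t^P=\prod_{a\in P}t_a$, and let $D_P$ be the Gram determinant of $(k_a)_{a\in P}$. Then

$$\det(\omega I+KtK^T)=\sum_{|P|\le N}\omega^{N-|P|}\,t^PD_P.$$

By Gram–Schmidt, $D_P$ is a product of independent variables $\chi^2_{N-i}/N$ with $0\le i<|P|$. For two sets $P,P'$, orthogonalise their $j=|P\cap P'|$ common vectors first. This gives

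$$\frac{\langle D_PD_{P'}\rangle}{\langle D_P\rangle\langle D_{P'}\rangle}=\prod_{i=0}^{j-1}\frac{N-i+2}{N-i}=(N+1)(N+2)\int_0^1(1-u)\,u^{N-j}\,du.$$

Let ${\rm Av}_z$ denote the average over any circle centred at the origin. Then

$$\omega^{N-|P|}\langle D_P\rangle=\frac{N!}{N^N}\,{\rm Av}_z\big[e^{N\omega z}z^{|P|-N}\big],$$

and the right-hand side vanishes for $|P|>N$. The sum over all $P$ and $P'$ now factorises:

$$\big\langle|\det(\omega I+KtK^T)|^2\big\rangle_K=(N+1)(N+2)\Big(\frac{N!}{N^N}\Big)^2\int_0^1(1-u)\,{\rm Av}_{z,z'}\Big[\Big(\frac u{zz'}\Big)^Ne^{N(\omega z+\bar\omega z')}\prod_a\Big(1+(z+z')t_a+\frac{zz'}ut_a^2\Big)\Big]du. \tag{19}$$

Choose $|z|=|z'|=r\sqrt u$ with $r=1-1/N$. The matrix

$$\frac1{\sqrt u}\begin{pmatrix}z&0\\0&z'\end{pmatrix}\begin{pmatrix}\sqrt u&\sqrt{1-u}\\-\sqrt{1-u}&\sqrt u\end{pmatrix}$$

is $r$ times a unitary matrix. Its diagonal entries are $z,z'$ and its determinant is $zz'/u$. Call its eigenvalues $z_1,z_2$. The product in (19) equals $\prod_a(1+z_1t_a)(1+z_2t_a)$.

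By the spectral theorem, $(z,z')$ is a convex combination of $(z_1,z_2)$ and $(z_2,z_1)$. After relabelling, we may therefore assume that

$${\rm Re}(\omega z+\bar\omega z')\le{\rm Re}(\omega z_1+\omega\bar z_2).$$

Put $\Theta(z)=e^{N(\omega z-1)}\prod_a(1+zt_a)$. Since the $t_a$ are real, the square bracket in (19) has modulus at most

$$r^{-2N}e^{2N}\,|\Theta(z_1)\Theta(\bar z_2)|.$$

By Stirling's formula, the left-hand side of (5) is at most $CN^{3/2}\max_{|z|=r}|\Theta(z)|$. Cauchy's formula bounds this maximum by $\frac N{2\pi}\int_{-\pi}^\pi|\Theta(e^{i\vartheta})|\,d\vartheta$, which proves (5). ∎

## VII. CONCLUSION

The plane-wave landscape (1)–(2) has two sources of additional minima. Single waves of large amplitude create them up to $\mu\approx\sqrt{2\ln N}$, and the waves acting together create them up to $\mu\approx\sqrt{M/N}$. Above both values the landscape is trivial. The first source accounts for the absence of a transition at fixed $M/N$, and it sets the threshold until $M\approx2N\ln N$. This is a lower bound on the size of any simulation that uses (2) to locate the Gaussian transition by testing for a unique stationary point.

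We have not resolved the critical window for $M\ge(2-o(1))N\ln N$, where the collective source matters. It would be of particular interest to find the limit law of $\mathcal N_{\rm tot}$ at $M\approx2N\ln N$, where both sources become critical together.

## Appendix A: Lowest eigenvalue of $KtK^T$

**Lemma A.** *Let $m>0$, and let the real numbers $t_b$ satisfy $1+mt_b>0$. For every real $\ell$, the lowest eigenvalue $\ell_{\min}$ of $KtK^T$ satisfies*

$$\mathbb P_K(\ell_{\min}<\ell)\le2\,\mathbb P\Big(-\frac{|g|^2}{mN}+\frac1N\sum_b\frac{t_b\,\xi_b^2}{1+mt_b}\le\ell\Big),$$

*where $g\in\mathbb R^N$ and $\xi$ are independent standard Gaussian vectors.*

*Proof.* We use Gordon's theorem [20]. Let $X_{ij}$ and $Y_{ij}$ be finite centred Gaussian arrays. Suppose that they have the same covariances within each row, and that $\langle X_{ij}X_{i'j'}\rangle\ge\langle Y_{ij}Y_{i'j'}\rangle$ for $i\ne i'$. Then, for deterministic $c_{ij}$, the variable $\min_i\max_j(X_{ij}+c_{ij})$ is stochastically larger than $\min_i\max_j(Y_{ij}+c_{ij})$.

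Discard the indices with $t_b=0$. Split a vector $v=(v_b)$ into $v_+$ and $v_-$ according to the sign of $t_b$. Then

$$\ell_{\min}=\min_{|u|=1,\,v_-}\ \max_{v_+}\Big[2u^TKv-\sum_b\frac{v_b^2}{t_b}\Big].$$

Index the rows by $(u,v_-)$ and the columns by $v_+$. With $g_0$ a further standard normal variable, put

$$X=2u^TKv+\frac{2g_0|v|}{\sqrt N},\qquad Y=\frac{2(|v|\,g\cdot u+\xi\cdot v)}{\sqrt N}.$$

The difference of their covariances is $4N^{-1}(1-u\cdot u')(|v||v'|-v\cdot v')$. It is non-negative and vanishes within each row.

On the event $g_0\le0$, which has probability $1/2$ and is independent of $K$, we have $X\le2u^TKv$. Also

$$Y\ge-\frac{|g|^2}{mN}-m|v|^2+\frac{2\,\xi\cdot v}{\sqrt N}.$$

The number $m+1/t_b$ has the sign of $t_b$. Optimising $2\xi_bv_b/\sqrt N-(m+1/t_b)v_b^2$ over $v_b$ therefore gives $t_b\xi_b^2/N(1+mt_b)$, for either sign.

To finish, apply Gordon's theorem on finite nets with $|v_b|\le B$, refine the nets, and let $B\to\infty$. For each realisation, both quadratic problems above take their unrestricted values once $B$ is large. ∎

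## Appendix B: Comparison with the Gaussian field

**Lemma B.** *Let $\alpha\to\infty$, fix $B\ge1$, and let $X$ be either $U_N$ or $U$.*

*(i) W.h.p. $|X(x)|\le C(1+|x|)$ for all $x\in\mathbb R^N$.*

*(ii) For fixed $\eta\in(0,1)$, w.h.p. $|X(x)-X(x')|\le C\eta\sqrt{\ln(3B/\eta)}$ for all $|x|,|x'|\le B$ with $|x-x'|\le\eta$.*

*(iii) Let $\mathcal D_N$ be a deterministic non-empty compact set of pairs $(x,x')$ with $|x|,|x'|\le B$. Let $\phi_N$ be a deterministic function on $\mathcal D_N$ with Lipschitz constant $O(1)$. Then*

$$\min_{\mathcal D_N}\Big[\phi_N+\frac{U_N(x)+U_N(x')}2\Big]=\Big\langle\min_{\mathcal D_N}\Big[\phi_N+\frac{U(x)+U(x')}2\Big]\Big\rangle+o_P(1).$$

*Proof.* Given $K$, the field $U_N$ is Gaussian with covariance $(NM)^{-1}\sum_a\cos(\sqrt N\,k_a\cdot(x-x'))$. Symmetrisation and the contraction principle give

$$\Big\langle\sup_{|d|\le2B}\Big|\frac1M\sum_a\cos(\sqrt N\,k_a\cdot d)-e^{-|d|^2/2}\Big|\Big\rangle\le\frac{CB}{\sqrt\alpha}.$$

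So w.h.p. the two covariances differ by at most $\alpha^{-1/4}/N$ on the ball. Also $\|K\|^2\le2\alpha$ w.h.p. Condition on such a $K$. Both fields then have variance $1/N$ and increments of variance at most $2|x-x'|^2/N$.

Sudakov–Fernique comparison with a linear field bounds the mean supremum of $|X|$ over $|x|\le2^j$ by $C2^j$. Gaussian concentration and a union bound over $j\ge0$ give (i). Dudley's inequality gives (ii) in the mean, and concentration gives it w.h.p.

For (iii), replace $\mathcal D_N$ by an $\eta$-net with at most $(CB/\eta)^{2N}$ points. This changes each mean minimum by at most $C\eta\sqrt{\ln(3B/\eta)}$. On the net we use Chatterjee's bound [19]: if two Gaussian vectors of length $l$ have equal means, and their increment variances differ by at most $\varepsilon$, then their mean minima differ by at most $\sqrt{\varepsilon\ln l}$. Here this bound is $O(\alpha^{-1/8})$ for fixed $\eta$. Let $N\to\infty$ and then $\eta\to0$. Finally, the minimum has conditional variance at most $1/N$. ∎

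## Appendix C: Strict stability of the Gaussian ground state

We use the ground-state formula of Chen and Sen [21], see also [22]. Let $\nu(q)=\sum_{p\ge2}c_pq^p$, with $c_p\ge0$ and $\sum2^pc_p<\infty$. For the spherical spin glass with covariance $N\nu(q)$ at overlap $q$ and external field $h_0$, the maximum energy per spin converges to

$$\frac12\inf_\psi\Big[h_0^2\,\psi(0)+\int_0^1\Big(\nu''\psi+\frac1\psi\Big)dq\Big].$$

The infimum is over positive, continuous, concave, non-increasing functions $\psi$ on $[0,1]$.

On the sphere $|x|^2=\rho$, the field $NU$ has covariance $Ne^{-\rho(1-q)}$. By rotation invariance, the term linear in $q$ acts as an external field with $h_0^2=\rho e^{-\rho}$. Substituting $u=\rho(1-q)$ and $\chi(u)=\rho\psi(q)$ gives

$$2\mathcal E(\rho)=\inf_\chi\mathcal P_\rho[\chi],\qquad\mathcal P_\rho[\chi]=e^{-\rho}\chi(\rho)+\int_0^\rho\Big(e^{-u}\chi+\frac1\chi\Big)du. \tag{20}$$

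The infimum is now over positive, continuous, concave, non-decreasing $\chi$ on $[0,\rho]$. The constant $\chi=\sqrt\rho$ shows that $\mathcal E(\rho)\le\sqrt\rho$.

**Lemma C.** *Let $0<\gamma<1$, and let $\rho\ge0$ minimise $\gamma\rho/2-\mathcal E(\rho)$. Then $\gamma+\mathcal E(\rho)>2$.*

*Proof.* For small $\eta>0$, choose $\chi_\eta$ within $\eta^2$ of the infimum (20) at $\rho+\eta$. Put

$$I_\eta=\int_0^\eta\big(e^{-u}\chi_\eta+1/\chi_\eta\big)\,du.$$

The function $\tilde\chi(u)=e^{-\eta/2}\chi_\eta(u+\eta)$ is admissible at $\rho$, and

$$2\mathcal E(\rho)\le\mathcal P_\rho[\tilde\chi]=e^{\eta/2}\big(\mathcal P_{\rho+\eta}[\chi_\eta]-I_\eta\big).$$

Minimality of $\rho$ gives $2\mathcal E(\rho+\eta)\le2\mathcal E(\rho)+\gamma\eta$. Therefore

$$I_\eta\le\big(\gamma+\mathcal E(\rho)\big)\eta+\eta^2. \tag{21}$$

Since $I_\eta\ge2\eta e^{-\eta}$, we obtain $\gamma+\mathcal E(\rho)\ge2$. In particular $\sqrt\rho\ge2-\gamma>1$.

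It remains to prove strictness. The $\chi_\eta$ are uniformly bounded and monotone. Along a sequence $\eta\to0$ they converge on $(0,\rho]$ to a concave non-decreasing function $\chi$, which we extend to $0$ by continuity. Fatou's lemma gives $\mathcal P_\rho[\chi]\le2\mathcal E(\rho)$.

We claim that $\chi(0)<1$. Suppose instead that $\chi(0)\ge1$. Then $\chi$ is an admissible minimiser. Put $\Upsilon=e^{-u}-\chi^{-2}$. We may add a small constant to $\chi$, rescale it, or subtract a small positive multiple of $(u_0-u)_+$ with $0<u_0\le\rho$. These three variations give

$$e^{-\rho}+\int_0^\rho\Upsilon\,du=0,\qquad e^{-\rho}\chi(\rho)+\int_0^\rho\Upsilon\chi\,du=0,\qquad\int_0^{u_0}(u_0-u)\Upsilon\,du\le0.$$

The function $\chi-e^{u/2}$ is strictly concave, is non-negative at $0$, and has the sign of $\Upsilon$. If it were non-negative at some $u_0>0$, it would be positive on $(0,u_0)$, against the third relation. So $\Upsilon<0$ on $(0,\rho]$.

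The first two relations give $\int_0^\rho\Upsilon\,(\chi(\rho)-\chi)\,du=0$, so $\chi$ is constant. Since $1\le\chi<e^{u/2}$ for all $u>0$, the constant is $1$. The first relation then reads $\rho=1$, a contradiction. This proves the claim.

By monotonicity there is $\chi_0\in(0,1)$ such that $\chi_\eta\le\chi_0$ on $[0,\eta]$ for all small $\eta$ in the sequence. Then $I_\eta\ge\eta e^{-\eta}(\chi_0+1/\chi_0)$, and (21) gives $\gamma+\mathcal E(\rho)\ge\chi_0+1/\chi_0>2$. ∎
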